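# Low-Noise Analysis of Belief Propagation on Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

On a distributed linear Gaussian model, the belief variances of Gaussian belief propagation (GBP) are known to converge to a unique limit. We ask how this limit behaves as the noise level $\epsilon$ tends to zero. For an invertible measurement matrix, the exact marginal variances are of order $\epsilon$. We prove three main results. First, each converged belief variance is asymptotic to a multiple of $\epsilon^\alpha$, and we determine $\alpha$ for every variable of every scalar model. In a connected network whose neighbors observe one another, $\alpha$ is $1$, $2/3$ or $1/2$. With one-way observations, every rational number in $(0,1]$ occurs, even when the belief means converge to the optimal estimate. Second, we find the exact order in $\epsilon$ of the local convergence rate of the variance recursion. Third, we find the limiting spectrum of the mean recursion. For nonnegative measurement matrices, apart from a borderline case, GBP converges at low noise exactly when a pivoted Jacobi iteration does.

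## 1 Introduction

A Gaussian vector $x\sim\mathcal N(0,W)$, observed through $y=Ax+z$ with independent noise $z\sim\mathcal N(0,\epsilon R)$, has posterior covariance and mean
$$
\Sigma=\left(W^{-1}+\epsilon^{-1}A^TR^{-1}A\right)^{-1},\qquad \mu=\epsilon^{-1}\Sigma A^TR^{-1}y. \tag{1}
$$
Here $W$ and $R$ are fixed positive diagonal matrices, and $\epsilon>0$ is the noise level. If $A$ is invertible, each marginal variance $\Sigma_{ii}$ is asymptotically proportional to $\epsilon$.

Gaussian belief propagation (GBP) estimates $\mu_i$ and $\Sigma_{ii}$ by local message passing. On graphs with loops, its converged means are exact but its variances generally are not [3, 4]. For the factorization with one factor per observation, Du, Ma, Wu, Kar and Moura [1, 2] proved that each belief variance converges geometrically to a unique limit $P_i$. They also gave a spectral condition for convergence of the means and verified it for factor graphs with a single loop. Further convergence conditions appear in [5]. These results concern a fixed positive noise level. They do not say whether $P_i$ shrinks at the correct speed as the observations improve, or whether the geometric rate survives.

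Two examples, both with $W=R=I$, show what can happen:
$$
A=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\qquad
A_t=\begin{bmatrix}1&t&0\\t&1&t\\0&-t&1\end{bmatrix},\quad 0<t\le1. \tag{2}
$$
The first factor graph is a single loop, so the means converge to $\mu$. Solving the fixed-point equation gives $P_i=\sqrt{\epsilon/(4+\epsilon)}$, whereas $\Sigma_{ii}=\epsilon/(2+\epsilon)$. GBP thus finds the optimal estimate and overstates its error by an unbounded factor.

The second example describes three agents on a line, and $\det A_t=1$ for all $t$. We will see that $P_i$ is of order $\epsilon$ for $t<2^{-1/4}$, of order $\epsilon^{2/3}$ at $t=2^{-1/4}$, and of order $\epsilon^{1/2}$ for $t>2^{-1/4}$. The exact posterior has no transition at this point.

The closest earlier work is in random matrix theory. Krüger and Renfrew [6] classified the singularity at zero of the vector Dyson equation, and Kolupaiev [7] independently treated a special case. The bipartite form of that equation is obtained from (7) below by replacing $p(1-p)$ with $p$. In [6], the exponents depend only on the zero pattern and solve a min-max averaging problem on its blocks. We take from that paper the idea of balancing the mass that leaves a block through its rows and through its columns. For GBP, the factor $1-p$ makes the exponents depend on the magnitudes of the coefficients, and there are three kinds of blocks instead of one. The averaging rule of [6] is the case of Theorem 1 in which every block has weight $1$.

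The variance recursion is also the belief propagation recursion for weighted matchings. In that setting, the limit in P 1.4 below is known to be a maximum fractional matching [8, 9]. The threshold $\theta_B=1$ in Definition 1 is the known threshold at which the optimizer of the Bethe permanent leaves a permutation matrix [10, 11]. These facts describe the limit itself, whereas the variances depend on how fast it is approached. Finally, GBP variances are Green functions on the universal covering tree. These functions are algebraic, and an example with a cube-root branch point is known; see [12, 13].

In this paper, we determine the exponent of every $P_i$, for every $A$, from a finite system of equations. The same system gives the slowdown of the variance recursion. We then compute the limiting spectrum of the mean recursion and construct convergent models with any prescribed rational exponent in $(0,1]$. We also show that the exponent depends on the factorization: splitting one observation into two can restore the correct order at every agent.

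## 2 Distributed Inference with GBP at Noise Level $\epsilon$

There are $M$ agents. Agent $n$ has a scalar unknown $x_n$ and observes $y_n=\sum_iA_{ni}x_i+z_n$, with $A_{nn}\neq0$. We allow $A_{ni}\ne0$ while $A_{in}=0$. The factor graph has an edge $(n,i)$ between factor $f_n$ and variable $x_i$ whenever $A_{ni}\ne0$. With all sums taken over neighbors, the message inverse variances and means are updated by
$$
J^{(\ell)}_{j\to f_n}=W_j^{-1}+\sum_{k\ne n}J^{(\ell-1)}_{f_k\to j},\qquad
v^{(\ell)}_{j\to f_n}=\frac{\sum_{k\ne n}J^{(\ell-1)}_{f_k\to j}\,v^{(\ell-1)}_{f_k\to j}}{J^{(\ell)}_{j\to f_n}}, \tag{3}
$$
$$
J^{(\ell)}_{f_n\to i}=\frac{A_{ni}^2}{\epsilon R_n+\sum_{j\ne i}A_{nj}^2/J^{(\ell)}_{j\to f_n}},\qquad
v^{(\ell)}_{f_n\to i}=\frac{y_n-\sum_{j\ne i}A_{nj}v^{(\ell)}_{j\to f_n}}{A_{ni}}. \tag{4}
$$
Let $\mathcal F$ be the resulting map on the vector $(J_{f_n\to i})$. We use two results of [1].

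- The map $\mathcal F$ has a unique positive fixed point $J^*$, which attracts every nonnegative initial value [1, Theorem 1]. The proof uses only that $\mathcal F$ is continuous, monotone and bounded between positive constants, and that $\mathcal F(cJ)<c\mathcal F(J)$ for $c>1$. It therefore applies to $A$ of any shape.
- At $J^*$, the variable-to-factor means obey $v^{(\ell)}=-Qv^{(\ell-1)}+\text{const}$, with $Q$ determined by (3) and (4). They converge from every initial value if and only if the spectral radius satisfies $\rho(Q)<1$. In that case the belief means converge to $\mu$ [1, Theorems 3 and 5].

The converged belief variance of $x_i$ and its counterpart at $f_n$ are
$$
P_i=\Big(W_i^{-1}+\sum_nJ^*_{f_n\to i}\Big)^{-1},\qquad
S_n=\epsilon R_n+\sum_iA_{ni}^2/J^*_{i\to f_n}. \tag{5}
$$

## 3 GBP Low-Noise Analysis

Throughout, $A$, $R$ and $W$ are fixed and $\epsilon\to0$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constants independent of $\epsilon$.

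The fixed point $J^*$ is the unique positive solution of a polynomial system, so every rational expression in $J^*$ and $\epsilon$ is a semialgebraic function of $\epsilon$. A positive semialgebraic function $\phi$ has a Puiseux expansion at $0^+$ [14, Chapter 3]. Hence $\phi\sim c\,\epsilon^\nu$ with $c>0$ and $\nu$ rational, and we call $\nu$ the *exponent* of $\phi$. The exponent of a sum of positive terms is the least of their exponents. Let $\alpha_i$ and $\beta_n$ be the exponents of $P_i$ and $S_n$.

### 3.1 Low-Noise Analysis of the Variance Recursion

Define a weight on each edge and a slack at each node by
$$
p_{ni}=P_iJ^*_{f_n\to i},\qquad p_{0i}=P_i/W_i,\qquad p_{n0}=\epsilon R_n/S_n. \tag{6}
$$
Put $p_{ni}=0$ on non-edges, and let $\bar p_{ni}=\lim_{\epsilon\to0}p_{ni}$. We identify a matching of the factor graph with its $0$–$1$ matrix.

**Proposition 1.** *Let $A$ have any shape and no zero row or column. The fixed point has the following properties.*

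**P 1.1:** *On every edge, $0<p_{ni}<1$, and*
$$
p_{0i}+\sum_np_{ni}=1,\qquad p_{n0}+\sum_ip_{ni}=1,\qquad p_{ni}(1-p_{ni})=A_{ni}^2\frac{P_i}{S_n}. \tag{7}
$$

**P 1.2:** *On every edge, $0\le\beta_n\le\alpha_i\le1$. Moreover, $0<\bar p_{ni}<1$ if and only if $\alpha_i=\beta_n$.*

**P 1.3:** *If $\bar p_{ni}>0$, then $\alpha_i\le\alpha_j$ for every edge $(n,j)$, and $\beta_n\ge\beta_k$ for every edge $(k,i)$.*

**P 1.4:** *The matrix $\bar p$ is a convex combination of maximum matchings. A variable missed by some maximum matching has $\alpha_i=0$. A factor missed by some maximum matching has $\beta_n=1$.*

*Proof.* Put $u=J^*_{i\to f_n}$ and $m=S_n-A_{ni}^2/u$. Then $J^*_{f_n\to i}=A_{ni}^2/m$ and $1/P_i=u+A_{ni}^2/m=uS_n/m$. Thus
$$
p_{ni}=\frac{A_{ni}^2}{J^*_{i\to f_n}S_n},\qquad 1-p_{ni}=P_iJ^*_{i\to f_n}. \tag{8}
$$
Together with (5) and (6), this gives P 1.1.

The bounds $S_n\le\epsilon R_n+\sum_iA_{ni}^2W_i$ and $1/P_i\le W_i^{-1}+\sum_nA_{ni}^2/(\epsilon R_n)$ give $\beta_n\ge0$ and $\alpha_i\le1$. The rest of P 1.2 follows from the last identity in (7).

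If $\bar p_{ni}>0$, then $1-p_{ni}$ has exponent $\alpha_i-\beta_n$. For $j\ne i$ and $k\ne n$, it bounds both $p_{nj}(1-p_{nj})$ and $p_{ki}(1-p_{ki})$ from above. These have exponents $\alpha_j-\beta_n$ and $\alpha_i-\beta_k$, which proves P 1.3.

For P 1.4, let $V_0=\{i:\alpha_i=0\}$. Let $C$ consist of the variables outside $V_0$ and the factors adjacent to $V_0$. Every edge meets $C$. The factors in $C$ have $\beta_n=0$ by P 1.2, so the slack tends to zero at every node of $C$. By P 1.3, no edge with $\bar p_{ni}>0$ has both ends in $C$. Hence $\sum_{n,i}\bar p_{ni}=|C|$.

By the Birkhoff–von Neumann theorem for substochastic matrices, $\bar p$ is a convex combination of matchings. No matching has more than $|C|$ edges, so those in the combination have exactly $|C|$ edges and are maximum. Every maximum matching therefore covers all of $C$, and any variable it misses lies in $V_0$. For the last assertion, put $F_1=\{n:\beta_n=1\}$ and repeat the argument with the factors outside $F_1$ and the variables adjacent to $F_1$. ∎

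We now return to square $A$ with nonzero diagonal. Draw an arc from agent $i$ to agent $n\neq i$ when $A_{ni}\ne0$. A *block* is a strongly connected component of this directed graph. If an arc leads from a block $B'$ to another block $B$, then $B'$ is a *parent* of $B$, and $B$ is a *child* of $B'$. A *chain* is a sequence of blocks, each a parent of the next.

Every perfect matching stays inside the blocks, since the cycles of its permutation are cycles of the directed graph. Reordering the observations to put another perfect matching on the diagonal changes neither GBP nor the blocks. To see the latter, note that a set of $k$ agents has no incoming arc exactly when $k$ observations involve only its variables. We may therefore assume that **the diagonal maximizes $\prod_n|A_{n,\tau(n)}|$ over all permutations $\tau$**.

**Definition 1.** For a block $B$, let $N_B$ be its Jacobi matrix, with zero diagonal and entries $-A_{ni}/A_{nn}$ for distinct $n,i\in B$. Let $K_B$ be the entrywise square of $N_B$, and put $\theta_B=\rho(K_B)$. Call $B$ a *single loop* if every row of $K_B$ has exactly one nonzero entry. The *weight* of $B$ is
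$$
\lambda_B=\begin{cases}0,&\theta_B<1,\\ 1/2,&\theta_B=1\text{ and $B$ is not a single loop},\\ 1,&\text{otherwise.}\end{cases}
$$

Define the *leak* of $B$ as $\sigma_B=|B|-\sum_{n,i\in B}p_{ni}>0$, and let $d_B$ be its exponent.

**Proposition 2.** *Every block $B$ has the following properties.*

**P 2.1:** *The exponents $\alpha_i$ and $\beta_n$ take constant values $\alpha_B$ and $\beta_B$ on $B$.*

**P 2.2:** *We have $d_B=a_B-\beta_B=\alpha_B-b_B>0$, where*
$$
a_B=\min\big(\{1\}\cup\{\alpha_{B'}:B'\text{ a parent of }B\}\big),\quad
b_B=\max\big(\{0\}\cup\{\beta_{B'}:B'\text{ a child of }B\}\big). \tag{9}
$$

**P 2.3:** *The difference $g_B=\alpha_B-\beta_B$ equals $(1-\lambda_B)d_B$. If $\lambda_B=1$, then $0<\bar p_{ni}<1$ on every edge inside $B$. Otherwise $\bar p$ is the identity matrix on $B$.*

*Proof.* By P 1.4, $\bar p$ is a convex combination of perfect matchings. It is therefore doubly stochastic on each block and zero between blocks. Temporarily put one of these matchings on the diagonal. By P 1.3, $A_{nj}\ne0$ then implies $\alpha_n\le\alpha_j$ and $\beta_n\le\beta_j$. Strong connectivity gives P 2.1.

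For $n\in B$, put $r_n=p_{n0}+\sum_{j\notin B}p_{nj}$. Summing (7) over the rows and over the columns of $B$ gives
$$
\sigma_B=\sum_{n\in B}r_n=\sum_{i\in B}\Big(p_{0i}+\sum_{k\notin B}p_{ki}\Big)\longrightarrow0. \tag{10}
$$
An edge $(n,j)$ between blocks has $\bar p_{nj}=0$, so $p_{nj}$ has exponent $\alpha_j-\beta_n$. The slacks $p_{n0}$ and $p_{0i}$ have exponents $1-\beta_n$ and $\alpha_i$. Taking exponents in (10) proves P 2.2.

For P 2.3, put $q_n=1-p_{nn}=r_n+\sum_{j\in B\setminus n}p_{nj}$. Let $\omega_n=\sum p_{nj}p_{nk}$, summed over ordered pairs of distinct $j,k\in B\setminus n$. By (7),
$$
\frac{A_{nn}^2}{S_n}\Big(P_n-\sum_{j\in B}(K_B)_{nj}P_j\Big)
=q_n(1-q_n)-\sum_{j\in B\setminus n}p_{nj}(1-p_{nj})
=r_n(1-2q_n+r_n)-\omega_n .
$$
Let $\xi>0$ be a left Perron vector of $K_B$, and put $c_n=\xi_nS_n/A_{nn}^2\asymp\epsilon^{\beta_B}$. Multiplying by $c_n$ and summing gives
$$
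(1-\theta_B)\sum_{n\in B}\xi_nP_n=X-Y,\qquad
X=\sum_{n\in B}c_nr_n(1-2q_n+r_n),\quad Y=\sum_{n\in B}c_n\omega_n. \tag{11}
$$
The sum on the left has exponent $\beta_B+g_B$. This identity holds with any perfect matching on the diagonal.

*Case $g_B=0$.* By P 1.2, every edge inside $B$ has $0<\bar p_{ni}<1$. In particular $|B|>1$. Since $r_n\to0$, we have $X=o(\epsilon^{\beta_B})$. If $B$ is a single loop, then $Y=0$ and (11) forces $\theta_B=1$. Otherwise some row of $K_B$ has two nonzero entries, so $Y\asymp\epsilon^{\beta_B}$ and (11) forces $\theta_B>1$. Either way $\lambda_B=1$.

*Case $g_B>0$.* By P 1.2, $\bar p$ is a permutation matrix on $B$. Temporarily put this permutation on the diagonal, and form $K_B$ and $\theta_B$ accordingly. Then $q_n\to0$, and the off-diagonal edges inside $B$ have $p_{nj}\asymp\epsilon^{g_B}$. Thus $X$ is positive with exponent $\beta_B+d_B$. Also $Y=0$ if $B$ is a singleton or a single loop, and otherwise $Y$ has exponent $\beta_B+2g_B$. There are three possibilities.

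- If $\theta_B>1$, the left side of (11) is negative and of size $\epsilon^{\beta_B+g_B}$, while the right side is at least $-O(\epsilon^{\beta_B+2g_B})$. This is impossible.
- If $\theta_B<1$, then $X$ has exponent $\beta_B+g_B$, so $d_B=g_B$.
- If $\theta_B=1$, then $Y=X>0$. Hence $B$ is not a single loop, and $d_B=2g_B$.

In the last two cases, the product of the entries of $K_B$ around any directed cycle is less than $1$. For $\theta_B=1$, this follows from strict monotonicity of the Perron root of an irreducible matrix. The limiting permutation is therefore the unique maximum-product matching of $B$, so it was already on the diagonal. This proves P 2.3. ∎

Since $\lambda_B=1-g_B/d_B$, the weight does not depend on how ties between maximum-product matchings are broken. We can now determine all exponents.

**Theorem 1.** *For every agent $i$ in a block $B$, the ratio $P_i/\epsilon^{\alpha_B}$ has a finite positive limit. The exponents form the unique solution of*
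$$
\alpha_B=\frac{a_B+\lambda_Bb_B}{1+\lambda_B},\qquad
\beta_B=\frac{\lambda_Ba_B+b_B}{1+\lambda_B}, \tag{12}
$$
*with $a_B,b_B$ given by (9). In particular, they do not depend on $R$ or $W$. We have $\alpha_B=1$ if and only if $B$ and all its ancestors have weight $0$.*

*If $\Lambda$ is the largest total weight of a chain, then $\min_B\alpha_B=1/(1+\Lambda)$. Along any chain $B_1,\dots,B_k$ of weight $\Lambda$,*
$$
\alpha_{B_j}=1-\frac{\lambda_{B_1}+\dots+\lambda_{B_j}}{1+\Lambda}. \tag{13}
$$

*Proof.* P 2.2 and P 2.3 give $a_B-b_B=(1+\lambda_B)d_B$, and (12) follows. They also give
$$
\alpha_B=a_B-\lambda_Bd_B, \tag{14}
$$
which proves the criterion for $\alpha_B=1$ because $d_B>0$.

Suppose that two solutions of (12) differ by $D>0$ in the maximum norm. If some $\alpha_B$ attains this difference, choose such a $B$ for which no parent's $\alpha$ attains it. This is possible because the parent relation is acyclic. The two values of $a_B$ then differ by less than $D$, and those of $b_B$ by at most $D$. This contradicts (12). If some $\beta_B$ attains the difference, argue in the same way with children. Hence the solution is unique.

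Let $d_*=\min_Bd_B$. Every block has $\alpha_B=b_B+d_B\ge d_*$. For any chain, (14) and $a_{B_j}\le\alpha_{B_{j-1}}$ give
$$
d_*\le\alpha_{B_k}\le1-d_*\sum_{j=1}^k\lambda_{B_j}. \tag{15}
$$
Thus $d_*\le1/(1+\Lambda)$.

Call a parent–child pair $(B',B)$ *tight* if $\alpha_{B'}-\beta_B=d_*$. By P 2.2, every parent–child pair satisfies $\alpha_{B'}-\beta_B\ge\max(d_B,d_{B'})$. A tight pair therefore has $d_B=d_{B'}=d_*$ and $a_B=\alpha_{B'}$. Moreover, a block with $d_B=d_*$ has a tight parent if it has any parent, and a tight child if it has any child.

Starting from such a block and extending in both directions, we obtain a chain from a block without parents to a block without children. On this chain both inequalities in (15) are equalities. Hence $d_*=1/(1+\Lambda)=\min_B\alpha_B$. For any chain of weight $\Lambda$, the two ends of (15) now agree. Every step in its derivation is then an equality, which gives (13). ∎

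The same exponents govern the speed of convergence. The local convergence factor of the variance recursion is the spectral radius of the Jacobian $\mathcal F'(J^*)$.

**Theorem 2.** *Let $\gamma=\max_B(a_B-\alpha_B)$. Then*
$$
1-\rho\big(\mathcal F'(J^*)\big)\asymp\epsilon^{\gamma}.
$$
*In particular, the local convergence factor stays bounded away from $1$ as $\epsilon\to0$ if and only if every $\alpha_B$ equals $1$.*

*Proof.* By (14) and P 2.3, $\gamma=\max_B(d_B-g_B)$.

For a directed edge $e$ of the factor graph, let $p_e$ be its weight, $e^-$ its reverse, and $s_e$ the slack at its terminal node. Write $e\to e'$ if $e'$ starts where $e$ ends and $e'\ne e^-$. Define
$$
H_{ee'}=\frac{p_{e'}}{1-p_e}\quad\text{if }e\to e',\qquad H_{ee'}=0\quad\text{otherwise}. \tag{16}
$$
By (7), every row sum of $H$ is less than $1$. Associate with $e$ the message traveling against it. Equations (6) and (8) show that $H$ is the matrix of logarithmic derivatives of the variance updates in (3) and (4). Since $\mathcal F$ composes these two updates, $\rho(\mathcal F'(J^*))=\rho(H)^2$. It suffices to estimate $1-\rho(H)$.

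Add a state $0$, and define flows
$$
c(e,e')=p_ep_{e'}\ \text{ for }e\to e',\qquad c(e,0)=c(0,e^-)=p_es_e .
$$
By (7), the total flow into $e$ and the total flow out of $e$ both equal $\pi_e=p_e(1-p_e)$. Also $c(e,e')=\pi_eH_{ee'}$.

*Upper bound.* Let $E_B$ be the set of directed edges inside $B$, and let $H_B$ and $\pi_B$ be the restrictions to $E_B$. Then $\pi_B^T(I-H_B)=\iota^T$, where $\iota_e\geq0$ is the flow into $e$ from outside $E_B$. By (10), $\sum_e\iota_e\le2\sigma_B$.

The matrix $G=(I-H_B)^{-1}$ counts expected visits of a killed Markov chain, so $G_{ee'}\le G_{e'e'}$. Further, $G_{e'e'}\le1/(1-\rho(H))$ because $(H^k)_{e'e'}\le\rho(H)^k$. Therefore
$$
\epsilon^{g_B}\asymp\pi_B^T\mathbf 1=\iota^TG\mathbf 1\le\frac{2|E_B|\,\sigma_B}{1-\rho(H)}.
$$
This holds for every $B$, so $1-\rho(H)\lesssim\epsilon^\gamma$.

*Lower bound.* We use the path method for Dirichlet forms [15]. Let $h$ be a right Perron vector of $H$, and put $h_0=0$. The balance of flows gives
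$$
(1-\rho(H))\sum_e\pi_eh_e^2=\frac12\sum_{e,e'}c(e,e')(h_e-h_{e'})^2, \tag{17}
$$
where the right side includes the state $0$. We claim that each $e$ is joined to $0$ by a fixed path on which every flow is $\gtrsim\epsilon^\gamma\pi_e$. Given the claim, the Cauchy–Schwarz inequality bounds $\epsilon^\gamma\pi_eh_e^2$ by a constant times the right side of (17). Summing over $e$ gives $1-\rho(H)\gtrsim\epsilon^\gamma$.

By P 2.3, $\bar p_{nn}>0$ for all $n$. Hence, for an edge $(n,j)$ with $j\neq n$, both steps of
$$
(x_n,f_n)\to(f_n,x_j)\to(x_j,f_j)
$$
carry flow $\asymp p_{nj}$. We first show that, for $n\in B$, the state $(x_n,f_n)$ is joined to $0$ by flows $\gtrsim\epsilon^{d_B}$. Inside $B$, the steps above carry flow $\asymp\epsilon^{g_B}\ge\epsilon^{d_B}$. By strong connectivity, they lead to some $m\in B$ with $r_m\asymp\epsilon^{d_B}$. If $p_{m0}\asymp\epsilon^{d_B}$, we step to $0$. Otherwise $p_{mj}\asymp\epsilon^{d_B}$ for some $j$ in a parent $B'$, and we move to $(x_j,f_j)$. Since $p_{mj}\le\sigma_{B'}$, we have $d_{B'}\le d_B$, and induction over the acyclic parent relation completes the path.

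This proves the claim for the states $(x_n,f_n)$ and $(f_n,x_j)$, $j\ne n$, inside $B$, because there $\epsilon^\gamma\pi_e\asymp\epsilon^{\gamma+g_B}\le\epsilon^{d_B}$. If $e=(f_n,x_j)$ enters another block $B'$, its first step carries flow $\asymp\pi_e$, and the later steps carry flow $\gtrsim\sigma_{B'}\ge\pi_e$. Every remaining state is the reverse of one already treated. Reversing a path preserves its flows, so the claim holds for all $e$. ∎

### 3.2 Low-Noise Analysis of the Mean Recursion

Index the message $v_{j\to f_n}$ by the directed edge $e=(f_n,x_j)$, and write $J_e=J^*_{j\to f_n}$. By (3), (4), (6) and (8), the nonzero entries of $Q$ are
$$
Q_{ee'}=\frac{p_{kj}}{1-p_{nj}}\cdot\frac{A_{ki}}{A_{kj}},\qquad e'=(f_k,x_i),\quad A_{kj}\neq 0,\ k\ne n,\ i\ne j. \tag{18}
$$
Substituting (7) for $A_{ki}^2/A_{kj}^2$ gives
$$
(Q_{ee'})^2=(H^2)_{ee'}\,J_{e'}/J_e. \tag{19}
$$
For a block of weight $1$, let $\bar Q_B$ be the matrix (18) on the edges inside $B$, with $p$ replaced by $\bar p$. It is well defined by P 2.3. Let $\rho_{\rm Jac}=\max_B\rho(N_B)$. This is the spectral radius of the Jacobi iteration for $Ax=y$ with the maximum-product diagonal.

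**Theorem 3.** *As $\epsilon\to0$, coefficientwise in $z$,*
$$
\det(I+zQ)\longrightarrow\prod_{\lambda_B<1}\det(I-zN_B)^2\prod_{\lambda_B=1}\det(I+z\bar Q_B). \tag{20}
$$
*If no block has weight $1$, then $\rho(Q)\to\rho_{\rm Jac}$. If $A$ is entrywise nonnegative and $\rho_{\rm Jac}\ne1$, then for all sufficiently small $\epsilon$, $\rho(Q)<1$ if and only if $\rho_{\rm Jac}<1$.*

*Proof.* The trace of $Q^k$ is a sum over closed non-backtracking walks of length $2k$. By (18) and (19), a walk contributes
$$
\prod_e\operatorname{sgn}(A_e)\sqrt{\frac{p_e}{1-p_e}}, \tag{21}
$$
where the product runs over its edges and $A_e$ is the coefficient on $e$. A walk and its reverse contribute equally. The square of (21) is the product of the entries of $H$ along either of them, and those entries are at most $1$.

Suppose that the contribution does not tend to zero. Then, for consecutive edges $e,e'$, neither $p_{e'}/(1-p_e)$ nor $p_e/(1-p_{e'})$ tends to zero. Both neighbors on the walk of an edge with $\bar p=0$ must therefore have $\bar p=1$. By (7), both neighbors of an edge with $\bar p=1$ have $\bar p=0$. Only two kinds of walk remain.

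In the first kind, all edges have $0<\bar p<1$. Such a walk lies inside one block of weight $1$ and contributes to $\operatorname{tr}\bar Q_B^k$.

In the second kind, diagonal edges with $\bar p=1$ alternate with off-diagonal edges. Such a walk follows a closed walk of the directed graph of agents, so it lies inside one block of weight less than $1$. If it crosses the diagonal edges from variable to factor, its entries (18) tend to $A_{ji}/A_{jj}=-(N_B)_{ji}$. These walks contribute $\operatorname{tr}(-N_B)^k$ in the limit, and their reverses contribute the same. Hence
$$
\operatorname{tr}Q^k\longrightarrow2\sum_{\lambda_B<1}\operatorname{tr}(-N_B)^k+\sum_{\lambda_B=1}\operatorname{tr}\bar Q_B^k .
$$
Newton's identities give (20). By continuity of polynomial roots, $\rho(Q)$ tends to the largest spectral radius of the matrices on the right of (20).

Now let $A\ge0$, so that $\rho(N_B)=\rho(|N_B|)$. Since $K_B$ is a principal submatrix of $|N_B|\otimes|N_B|$, we have $\theta_B\le\rho(N_B)^2$. If $\rho_{\rm Jac}<1$, all weights are $0$ and $\rho(Q)\to\rho_{\rm Jac}<1$.

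Suppose instead that $\rho(N_B)>1$ for some $B$. If $\lambda_B<1$, then (20) gives $\lim\rho(Q)>1$. Let $\lambda_B=1$. The block is not a single loop, because a single loop with maximum-product diagonal has $\rho(N_B)\le1$.

Let $\Pi$ be the limit of $H^2$ on the factor-to-variable edges inside $B$. By (19), $\bar Q_B$ is diagonally similar to the entrywise square root of $\Pi$. Since the leak vanishes, $\Pi$ is stochastic and has the positive invariant vector $(\bar p_e(1-\bar p_e))_e$. Every state therefore lies in a closed irreducible class. Some factor has at least three neighbors in $B$, so some row of $\Pi$ has an entry strictly between $0$ and $1$. On the class containing that row, taking square roots strictly increases this entry and decreases none. Thus $\rho(\bar Q_B)>1$. ∎

### 3.3 Low-Noise Analysis of Belief Variance and Mean

In the network model of [1], each agent observes itself and all its neighbors with nonzero coefficients, and the network is connected. There is then one block, with $a_B=1$ and $b_B=0$. Theorems 1 and 2 give the following.

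**Corollary 1.** *If all agents form one block, exactly one of the following cases holds, simultaneously for all agents.*

| Condition | $P_i\asymp$ | $1-\rho(\mathcal F'(J^*))\asymp$ |
|---|---|---|
| $\theta_B<1$ | $\epsilon$ | $1$ |
| $\theta_B=1$, not a single loop | $\epsilon^{2/3}$ | $\epsilon^{1/3}$ |
| otherwise | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ |

For invertible $A$, the overstatement $P_i/\Sigma_{ii}$ thus has the same order as the relaxation time $1/(1-\rho(\mathcal F'(J^*)))$. The last case is common. For instance, it holds whenever $M\ge2$ and all nonzero coefficients have equal magnitude.

The matrix $A_t$ in (2) has $\theta_B=\sqrt2\,t^2$, which gives the transition stated in the Introduction. Its Jacobi matrix is nilpotent, so $\rho(Q)\to0$ for $t\le2^{-1/4}$. A larger value of $t$ gives the next result.

**Theorem 4.** *For every rational $\alpha\in(0,1]$, there is a model with $\det A=1$ in which the belief means converge to $\mu$ for all sufficiently small $\epsilon$, and some agent has $P_i\asymp\epsilon^\alpha$ while $\Sigma_{ii}\asymp\epsilon$.*

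*Proof.* For $\alpha=1$, take $A=I$. Otherwise take $t^4=2/3$. Let $A$ be block lower bidiagonal, with $k$ copies of $A_t$ on the diagonal and any nonzero blocks immediately below. Then $\det A=1$. Each block has $\theta_B=2/\sqrt3>1$, so (13) gives the exponents $1-j/(k+1)$ for $1\le j\le k$. Every rational in $(0,1)$ has this form. By Theorem 3, it remains to show that $\rho(\bar Q_B)<1$ for each block.

Since $\bar p$ is doubly stochastic on the block, $\bar p_{12}=\bar p_{21}=q$ and $\bar p_{23}=\bar p_{32}=q'$. By P 2.3, $q,q'>0$ and $q+q'<1$. Applying (7) around the two loops of length four eliminates $P$ and $S$, and gives
$$
q(1-q)=t^4(q+q')(1-q-q')=q'(1-q').
$$
Hence $q=q'=1/5$.

The factor graph of the block consists of three paths from $f_2$ to $x_2$, of lengths $1,3,3$. In (21), they contribute the factors $\sqrt{3/2}$, $1/2$ and $-1/2$. A closed non-backtracking walk is a cyclic sequence of an even number of these paths with no immediate repetition. Put $z=\zeta^2$ and
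$$
Z=(\mathbf 1\mathbf 1^T-I)\operatorname{diag}\big(\sqrt{3/2}\,\zeta,\ \zeta^3/2,\ -\zeta^3/2\big).
$$
Expanding logarithms of determinants over closed walks gives
$$
\det(I-z\bar Q_B)=\det(I-Z^2)=\Big(1+\frac{z^3}{4}\Big)^2-\frac38z^7 .
$$
For $|z|\le1$, the first term has modulus at least $9/16>3/8$. There is no zero in the closed unit disk, so $\rho(\bar Q_B)<1$. ∎

Finally, we remove the assumption that $A$ is square with nonzero diagonal. Let $V_u$ be the set of variables missed by some maximum matching, and $F_u$ the set of their neighbors. Let $F_o$ be the set of factors missed by some maximum matching, and $V_o$ the set of their neighbors. By the Dulmage–Mendelsohn theorem [16, Section 3.2], these four sets are disjoint, and every maximum matching matches the remaining factors perfectly with the remaining variables. Call the corresponding submatrix the *square part* of $A$.

**Theorem 5.** *Let $A$ have any shape and no zero row or column. Then $\alpha_i=0$ on $V_u$ and $\alpha_i=1$ on $V_o$. Every other variable has the exponent that Theorem 1 assigns to it in the square part.*

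*Proof.* By P 1.4 and P 1.2, the exponents are $0$ on $V_u\cup F_u$ and $1$ on $V_o\cup F_o$. On the square part, $\bar p$ is a convex combination of perfect matchings. A factor of the square part can have outside neighbors only in $V_o$, and a variable only in $F_u$. These edges add terms of exponent $1-\beta_B$ and $\alpha_B$, respectively, to the two sums in (10). The slacks already have these exponents. The proofs of Proposition 2 and Theorem 1 therefore apply unchanged. ∎

**Corollary 2.** *In a one-block model, replace any one factor $f_n$ by two copies, each with observation $y_n$ and noise variance $2\epsilon R_n$. The posterior is unchanged, and in the new factorization $P_i\asymp\epsilon$ for every agent.*

*Proof.* The product of the two copies is proportional to $f_n$. Given an agent $m$, choose distinct agents $n=j_0,j_1,\dots,j_k=m$ with $A_{j_sj_{s+1}}\ne0$. Match the extra copy to $x_n$, match $f_{j_s}$ to $x_{j_{s+1}}$ for $s<k$, and keep the diagonal elsewhere. This maximum matching misses $f_m$. Hence every variable lies in $V_o$. ∎

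## 4 Conclusions

We have determined how the converged GBP variances of a scalar linear Gaussian model scale as the noise vanishes. Each block of the measurement matrix has weight $0$, $1/2$ or $1$, and these weights fix every exponent through (12). For invertible $A$, GBP reports all variances at the correct order exactly when all weights are zero. Otherwise it overstates some variance by a power of $1/\epsilon$, and the variance recursion slows down at an explicit rate. This can happen while the means converge to the optimal estimate. In a one-block model, splitting a single factor restores the correct order of the variances.

The constants in our estimates depend on the model, and we have not made them uniform in the network size. The case $\rho(Q)\to1$ of the mean recursion and the vector-valued model of [2] are not treated here.
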